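\documentclass[aps,onecolumn,amssymb]{revtex4}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\p{\partial}
\def\pb{\bar\partial}
\def\RR{\mathbb R}
\def\re{\mathop{\rm Re}\nolimits}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}

\title{Critical force in a three-dimensional layered cortex: Scaling laws for a flat and for a free outer surface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cortex with smectic elasticity buckles under a tension of order $\sqrt{KB}/h$, where $h$ is its thickness and $K$, $B$ are its bending and compression moduli. We ask at what tension the smooth state stops being the global energy minimizer. We use the standard nonlinear small-slope smectic energy in three dimensions and assume nothing about the fold pattern. If both faces are held flat, the least energy per area at dilation $\gamma$ is of order $\min\{Bh\gamma^2,\sqrt{KB}\,\gamma\}$ in periodic samples of width $R\ge h\sqrt\gamma$. Thus no three-dimensional texture beats ridges by more than a constant factor. The critical tension is of order $\sqrt{KB}/h$ for $R\ge\sqrt{\lambda h}$, where $\lambda=\sqrt{K/B}$. If the outer face is free and slopes are unrestricted, the critical tension on a torus or a thin spherical shell of size $R$ is instead of order $KR^{-2}\log(2+R^2/\lambda h)$, which tends to zero as $R$ grows. If slopes are limited to $\theta$, this law holds for $R\le(\theta\lambda h^2)^{1/3}$. For larger $R$ our slope-limited bounds do not match, but they place the critical tension far below the buckling threshold when $\theta^2h\gg\lambda$.
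\end{abstract}

\maketitle

\section{Introduction}

Large mammalian brains are folded and small ones are smooth, although their cortices have similar thickness. Mechanical explanations attribute the folds either to differential growth~\cite{richman} or to tension in axons~\cite{vanessen}. Manyuhina, Mayett and Schwarz~\cite{mms} linked tension to buckling by treating the cortical layers as a smectic liquid crystal, clamped to the white matter and free on the outside. In two dimensions they found that periodic undulations set in at a stress which, for small strains, is $\pi\sqrt{KB}/h$. In polar geometry they then studied how the threshold varies with brain size.

This mechanism is the Helfrich--Hurault instability~\cite{helfrich,clark,blanc}, which is usually observed between two flat plates. Beyond threshold, two-dimensional undulations sharpen into chevrons~\cite{singer}; for rigorous results on the field-driven version see~\cite{gcj}. In three dimensions there are more options. Equally spaced layers can curve around singular lines, which are much cheaper than the walls of a chevron. Strongly dilated samples do form lattices of parabolic focal conics~\cite{rosenblatt}, and toric focal conic domains can nucleate through a first-order transition in an electric field~\cite{garg}. So it is not clear that the buckling threshold gives even the order of magnitude of the force at which folds become favourable.

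For patterns that depend on one horizontal coordinate, a lower bound on the energy follows by completing a square~\cite{sk,jinkohn,ny2}. In three dimensions the same step leaves a Gaussian curvature term with no sign~\cite{sk}. The closest earlier work is that of Novack and Yan~\cite{ny3}. They found three-dimensional analogues of the Jin--Kohn entropies and used them to obtain the sharp cost of a wall. That result does not show that a dilated slab must pay for walls. Averaged over a period, their entropies detect only the anisotropy of a pattern, which is zero for square or hexagonal symmetry. Their compactness theorem assumes that the horizontal Laplacian has one sign, which excludes periodic undulations. We know of no earlier lower bound of the correct order for the three-dimensional problem.

Here we prove such bounds for the nonlinear small-slope energy used in~\cite{sk,ny3}, and find that the outer boundary decides the answer. Between flat plates, a sufficiently wide periodic sample has a least energy that grows linearly with strain beyond threshold, and a critical tension of order $\sqrt{KB}/h$. With the free outer surface of~\cite{mms} and no restriction on slopes, the critical tension is of order $KR^{-2}\log(2+R^2/\lambda h)$, where $R$ is the lateral size and $\lambda=\sqrt{K/B}$. It therefore vanishes for a large cortex of fixed thickness, which cannot happen in two dimensions. We also give bounds when slopes are restricted.

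Section II sets up the model and treats the flat outer surface. Section III treats the free one, in planar and spherical geometry. Section IV discusses the consequences and the limits of the results.

\section{The smectic cortex in three dimensions: Flat outer surface}

The cortex occupies $\Sigma\times[0,h]$. In this section $\Sigma$ is the torus $(\RR/R\mathbb Z)^2$, and throughout $\nabla$ and $\Delta$ act on the horizontal variable $x\in\Sigma$. The layer displacement $u(x,z)$ is smooth and satisfies $u(\cdot,0)=0$. Keeping the leading terms in strain and slope in the compression and bending energies of~\cite{mms}, we write the free energy as ${\cal F}=\frac12BE$, where
\be\label{energy}
E[u]=\int_0^h\!\!\int_\Sigma \big[e(u)^2+\lambda^2(\Delta u)^2\big],\qquad
e(u)=u_z-\tfrac12|\nabla u|^2 .
\ee
We also put $D[u]=\int_0^h\int_\Sigma|\nabla u|^2$.

A uniform normal tension $\sigma$ plays the part of the axonal stress and adds $-\sigma\int_\Sigma u(\cdot,h)$ to the energy. The smooth equilibrium is $u=\sigma z/B$. Adding $v$ to it changes the total energy by exactly $\frac12(BE[v]-\sigma D[v])$. Hence the smooth state is a global minimizer if and only if $\sigma$ is at most the \emph{critical tension}
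\be\label{critical}
B\,\inf\big\{E[v]/D[v]:\ v(\cdot,0)=0,\ D[v]>0\big\}.
\ee
We call this number $\sigma_{\rm flat}$ when $v(\cdot,h)$ is required to be constant, and $\sigma_{\rm free}$ when it is arbitrary.

The letters $c,C$ denote positive absolute constants, and a subscript shows dependence on a parameter. Some trial functions below are only Lipschitz in $z$. They can be smoothed by extending them by their end values, mollifying in $z$, and shrinking the interval back to $[0,h]$. This preserves the boundary values and any slope bound, and changes $E$ and $D$ arbitrarily little.

\begin{theorem}\label{flat}
Let $\Sigma$ be the torus of side $R$, with the energy (\ref{energy}).

(a) If $u(\cdot,0)=0$ and $u(\cdot,h)=\gamma h$ with $\gamma>0$, then
\be\label{law}
{\cal F}[u]/R^2\ge c\,\min\{Bh\gamma^2,\ \sqrt{KB}\,\gamma\}.
\ee
If $R\ge h\sqrt\gamma$, some such $u$, depending only on $x_1$ and $z$, satisfies the reverse inequality with $C$ in place of $c$.

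(b) For every $R$, $\sigma_{\rm flat}\ge c\sqrt{KB}/h$. If $R\ge\sqrt{\lambda h}$, then also $\sigma_{\rm flat}\le C\sqrt{KB}/h$.
\end{theorem}

We use complex notation, with $\p=\frac12(\p_1-i\p_2)$, $\pb=\frac12(\p_1+i\p_2)$ and slope $w=2\pb u$. Then $\p w=\pb\bar w=\frac12\Delta u$ and $w_z=\pb(|w|^2+2e)$, where $e=e(u)$. Multiplying the last equation by $2w$ gives
\be\label{entropy}
\p_z(w^2)=\pb\big(|w|^2w+4ew\big)+\tfrac13\p(w^3)-4e\,\pb w .
\ee
This is the entropy identity of~\cite{ny3} in complex form. For ridges $u(x_1,z)$ the slope is real, and integration gives $\int_\Sigma w^2\le E/\lambda$ at each height. So
\be\label{ridges}
BE[u]/D[u]\ge\sqrt{KB}/h\qquad\hbox{for ridges, with either outer boundary condition.}
\ee

For a general pattern the phase of $w^2$ varies, and we need a test function that compensates for it. We use the Beurling transform
\[
{\cal S}V(x)=-\frac1\pi\,{\rm p.v.}\!\int_{\RR^2}\frac{V(x-y)}{(y_1+iy_2)^2}\,dy ,
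\]
applied at each height. It commutes with derivatives, satisfies ${\cal S}\pb=\p$, is an isometry of $L^2$, and is bounded on $L^s$ for $1<s<\infty$~\cite{aim}. In one horizontal dimension, testing (\ref{entropy}) with $u$ itself is the classical div--curl argument for Burgers' equation~\cite{tartar}. The next lemma supplies the positivity needed in two horizontal dimensions.

\begin{lemma}\label{squares}
Let $V$ be a real Lipschitz function with compact support in $\RR^3$. Put $W=2\pb V$, $\phi={\cal S}V$ and $Y={\cal S}\bar W$, so that $2\pb\phi=\bar W$ and $2\p\phi=Y$. For complex $\xi$ define
\[
\Xi(\xi)=\re\Big[\tfrac12|\xi|^2\xi\,\bar W+\tfrac16\xi^3Y-\xi^2\phi_z\Big].
\]
Then
\be\label{coercive}
\int_{\RR^3}\Xi(W)\ge\frac1{16}\int_{\RR^3}|W|^4-C\int_{\RR^3}e(V)^2 .
\ee
\end{lemma}

\begin{proof}
By mollification we may take $V$ smooth. The determinant
\[
J=\begin{vmatrix}V_z&\bar W&W\\ \phi_z&Y&\bar W\\ \bar\phi_z&W&\bar Y\end{vmatrix}
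=V_z\big(|Y|^2-|W|^2\big)+2\re\big[\phi_z(W^2-\bar W\bar Y)\big]
\]
is a constant multiple of the Jacobian of $(V,\re\phi,{\rm Im}\,\phi)$. Since $V$ has compact support, $\int J=0$. Substituting $V_z=\frac12|W|^2+e(V)$ and expanding the square, one verifies the pointwise identity
\begin{align}
24\,\Xi(W)={}&3|W|^4+\big|W^2+2\bar W\bar Y-4\bar\phi_z\big|^2-8J+16\big(V_z^2-|\phi_z|^2\big)\nonumber\\
&+8e(V)\big(|Y|^2-3|W|^2-2e(V)\big).\label{identity}
\end{align}
The fourth term integrates to zero because $\phi_z={\cal S}V_z$. Since $\|Y\|_4\le C\|W\|_4$, the integral of the last term is at least $-\frac32\int|W|^4-C\int e(V)^2$.
\end{proof}

We cannot simply take $V=u$. The source $e\,\pb w$ in (\ref{entropy}) is controlled only in $L^1$, and ${\cal S}u$ has no uniform bound. We therefore truncate $u$ at a slope $\Lambda$~\cite{af} and integrate over $\Lambda$, following Lewis~\cite{lewis}. We localize by hole filling~\cite{widman}. The outcome, in rescaled variables, is that every wide enough column has a definite cost.

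\begin{proposition}\label{column}
There are absolute constants $N\ge2$ and $\eta>0$ such that every smooth $u$ on $\RR^2\times[0,1]$ with $u(\cdot,0)=0$ and $u(\cdot,1)=1$ satisfies
\[
{\cal P}:=\int_{[-3N,3N]^2\times[0,1]}\big(e^2+|e|\,|\pb w|\big)>\eta .
\]
\end{proposition}

\begin{proof}
Suppose ${\cal P}\le\eta\le1$. We use a parameter $\delta\in(0,\frac12)$, which will be fixed in Step 3 before $\eta$ and $N$. Extend $u$ by $0$ for $z<0$ and by $1$ for $z>1$. The slope vanishes on both plates, so (\ref{entropy}) holds in distributions on $\RR^3$. Put
\[
f=|w|+|e|^{1/2},\qquad\hbox{so that }|u_z|\le f^2 .
\]
Let $\rho_1=N$, $d_j=N/(2j^2)$, $\rho_{j+1}=\rho_j+d_j$ and $Q_j=[-\rho_j,\rho_j]^3$. All $\rho_j$ are less than $2N$. In the first two steps we fix $j\ge1$ and $\Lambda\ge1$, and write $Q=Q_{j+1}$, $d=d_j$.

\emph{Step 1: Truncation.} A \emph{box of size} $r\le1$ is a closed axis-parallel subset of $Q$ with sides $r\times r\times r/\Lambda$. Let $G$ consist of the points of $Q$ such that the mean of $f^2$ over every box containing the point is at most $2\Lambda^2$. By Lebesgue differentiation and the Vitali covering lemma,
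\be\label{weak}
f\le2\Lambda\ \hbox{ a.e. on }G,\qquad
|Q\setminus G|\le C\Lambda^{-2}\int_{Q\cap\{f>\Lambda\}}f^2 .
\ee
In the coordinates $(x,\Lambda z)$ the boxes are cubes, and the full gradient of $u$ is at most $f+f^2/\Lambda$. Poincar\'e's inequality on a dyadic sequence of boxes shrinking to $P$ gives
\be\label{chain}
|u(P)-\langle u\rangle_q|\le C\Lambda r
\ee
for $P\in G\cap q$, where $q$ is a box of size $r$ and $\langle u\rangle_q$ is the mean over it.

Next we bound $\langle u\rangle_q$ for $r=1/\Lambda$. Let $\psi(t)=\sqrt\delta\,t^{(1+\delta)/2}$, so that $\psi\le1$ on $[0,1]$ and $\int_0^1\psi'^2\le1$. For $|y|\le1$,
\[
\frac d{dt}u\big(x+y\psi(t),z+t\big)=e+\tfrac12|\nabla u|^2+\psi'y\cdot\nabla u\ge e-\tfrac12\psi'^2 .
\]
For $0<z<1$, integration up to the top plate gives $u(x,z)\le\frac32+\int|e|\,dt$ along this path. Average over $x$ in the horizontal section of $q$ and over $y$ in the unit disc. The probability density of $x+y\psi(t)$ is supported in $[-3N,3N]^2$. Its supremum, and hence its squared $L^2$ norm, is at most
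\[
\max\{r,\psi(t)\}^{-2}\le r^{-2\delta}\psi(t)^{-2(1-\delta)}\le C_\delta\Lambda^{2\delta}t^{\delta^2-1}.
\]
By Cauchy--Schwarz, the average of $\int|e|\,dt$ is at most $C_\delta\Lambda^\delta\sqrt{\cal P}$. Paths running down to the bottom plate give the corresponding lower bound, and heights outside $(0,1)$ need no argument. We take $\eta=\eta(\delta)$ so small that $C_\delta\sqrt\eta\le1$. Together with (\ref{chain}) this shows that $|u|\le C\Lambda^\delta$ on $G$, with $C$ independent of $\delta$.

It follows that $u|_G$ is $C\Lambda$-Lipschitz in the coordinates $(x,\Lambda z)$. Indeed, (\ref{chain}) covers points at $\ell^\infty$ distance at most $1$, and the bound on $|u|$ covers the others. Extending with the same Lipschitz constant and cutting off large values, we obtain $v$ on $\RR^3$ with
\[
v=u\ \hbox{ on }G,\qquad |v|\le C\Lambda^\delta,\qquad|\nabla v|\le C\Lambda,\qquad|v_z|\le C\Lambda^2 .
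\]
If $G$ is empty we take $v=0$.

Let $0\le\chi\le1$ be smooth, equal to $1$ on $Q_j$ and supported in $Q$, with first derivatives at most $C/d$. Set $V=\chi v$ and adopt the notation of Lemma~\ref{squares}. We have $|\nabla V|\le C/r_0$, where $r_0^{-1}=\Lambda(1+1/d)$. Split the integral defining ${\cal S}V$ at $|y|=r_0$, and use that the kernel has mean zero on circles. This gives $|\phi|\le C\Lambda^\delta\log(6N/r_0)$ on $Q$. Thus, for a suitable $C_\delta$,
\be\label{mk}
1+|v|+|\phi|\le m:=C_\delta\Lambda^{2\delta}j\log N\quad\hbox{on }Q .
\ee
We put $k=m/d+\sqrt{m/d}$, so that $k\le C_\delta\Lambda^{2\delta}j^3\sqrt{(\log N)/N}$.

\emph{Step 2: The estimate for one value of $\Lambda$.} Define
\[
\alpha(t)=t^4+\Lambda^{-4}t^8,\qquad \beta(t)=\min\{t^4,\Lambda^{4/7}t^{24/7}\}.
\]
Both functions are increasing and doubling, uniformly in $\Lambda$, and $\beta\le\alpha$. Young's inequality with exponents $(4,\frac43)$ and $(8,\frac87)$ bounds $s^3t$, while $s^2t^2\le\vartheta t^4+\vartheta^{-1/2}s^3t$. Hence, for all $s,t\ge0$ and $\vartheta>0$,
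\be\label{young}
s^3t+s^2t^2\le\vartheta\,\alpha(t)+C_\vartheta\,\beta(s).
\ee
Let $G'=G\cap Q_j$, $Z=Q\setminus G'$, and
\[
g=f+\Lambda{\bf 1}_{Q\setminus G},\qquad b=|W|+|Y|+|\phi_z|^{1/2},
\]
\[
I=\int_{\RR^3}|W|^4,\qquad X=\int_Z\beta(g)+|Q|\,\alpha(k)+m{\cal P}.
\]
We claim that $I\le CX$.

Almost everywhere on $G'$ we have $\chi=1$, $W=w$, $e(V)=e$ and $f\le2\Lambda$. On $Z$ we have $|w|\le g$ and $|W|+|V_z|^{1/2}\le C(\min\{g,\Lambda\}+k)$. Outside $Q$ both $\chi$ and $V$ vanish. Also $\alpha(\min\{g,\Lambda\})\le2\beta(g)$. These facts and the bounds for $\cal S$ on $L^2$, $L^4$ and $L^8$ give
\be\label{modular}
\int e(V)^2\le CX,\qquad \int\alpha(b)\le C\int\alpha\big(|W|+|V_z|^{1/2}\big)\le C(I+X).
\ee
Test (\ref{entropy}) with $\chi\phi$, which is a compactly supported $H^1$ function. Taking real parts,
\begin{align*}
\int\chi\,\Xi(w)&=\re\int\Big\{-2\chi ew\bar W-4\chi\phi\,e\,\pb w
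+\phi\big[w^2\chi_z-(|w|^2w+4ew)\pb\chi-\tfrac13w^3\p\chi\big]\Big\}\\
&\le2\sqrt{{\cal P}I}+2\int_Zg^3b+4m{\cal P}+C\int_Z(g^2k^2+g^3k).
\end{align*}
The difference $\Xi(W)-\chi\Xi(w)$ vanishes almost everywhere outside $Z$. On $Z$ it is at most $C[(g+k)^3b+(g+k)^2b^2]$. Combining these bounds with (\ref{coercive}), (\ref{young}) and (\ref{modular}), we find
\[
\tfrac1{16}I\le C\vartheta I+C_\vartheta X .
\]
A small absolute choice of $\vartheta$ proves the claim.

Since $f^4\le C(|W|^4+e^2)$ on $G'$, the claim implies $\int_{Q_j}\beta(f)\le CX$. By (\ref{weak}),
\[
\int_{Q\setminus G}\beta(g)\le C\Lambda^4|Q\setminus G|+C\Lambda^{4/7}\!\int_{Q\cap\{f>\Lambda\}}\!f^{24/7}
\le C\Lambda^{4/7}\!\int_{Q\cap\{f>\Lambda\}}\!f^{24/7}.
\]
Inserting the bounds on $m$ and $k$, and using $|Q|\le64N^3$ and ${\cal P}\le1$, we arrive at
\be\label{onelevel}
\int_{Q_j}\beta(f)\le C_0\int_{Q_{j+1}\setminus Q_j}\beta(f)
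+C_0\Lambda^{4/7}\!\int_{Q_{j+1}\cap\{f>\Lambda\}}\!f^{24/7}
+C_\delta\Lambda^{8\delta}j^{24}N\log^2N .
\ee
Here $C_0$ is absolute. In particular, it does not depend on $\delta$.

\emph{Step 3: Integration over $\Lambda$.} Fix $\kappa=\min\{\frac1{14},\frac1{4C_0}\}$ and $\delta=\kappa/16$. This also fixes $\eta$. Recalling that $\beta$ depends on $\Lambda$, put
\[
\Phi(t)=\kappa\int_1^\infty\beta(t)\,\Lambda^{-1-\kappa}d\Lambda,\qquad \Theta_j=\int_{Q_j}\Phi(f).
\]
Since $\beta(t)=t^4$ for $\Lambda\ge t$, we have $t^4\max\{1,t\}^{-\kappa}\le\Phi(t)\le t^4$. For $t>1$,
\[
\kappa\,t^{24/7}\int_1^t\Lambda^{4/7-1-\kappa}d\Lambda\le2\kappa\,t^{4-\kappa}\le2\kappa\,\Phi(t).
\]
Integrating (\ref{onelevel}) against $\kappa\Lambda^{-1-\kappa}d\Lambda$ therefore gives
\[
(C_0+1)\,\Theta_j\le\big(C_0+\tfrac12\big)\,\Theta_{j+1}+Cj^{24}N\log^2N .
\]
The sequence $\Theta_j$ is bounded, because $f$ is bounded on $[-2N,2N]^3$. Iteration yields $\Theta_1\le CN\log^2N$.

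On the other hand, $\int_0^1f^2dz\ge\int_0^1u_z\,dz=1$ for every $x$, and $t^2\le\frac12+\Phi(t)$. So $\Theta_1\ge2N^2$. This is a contradiction for a sufficiently large absolute $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{flat}]
(a) Measure $u$ in units of $\gamma h$, $x$ in units of $h\sqrt\gamma$, and $z$ in units of $h$. Then
\[
E/R^2=\gamma^2h\,E_\epsilon,\qquad
E_\epsilon=\int_0^1\big\langle e^2+\epsilon^2(\Delta u)^2\big\rangle dz,\qquad \epsilon=\frac\lambda{\gamma h},
\]
where brackets denote the mean over a period. Apply Proposition~\ref{column} to all horizontal translates of the periodic extension of $u$, and average. This gives $\int_0^1\langle e^2+|e||\pb w|\rangle dz\ge\eta/(36N^2)$. By periodicity $\langle|\pb w|^2\rangle=\frac14\langle(\Delta u)^2\rangle$. So for $\epsilon\le1$ the left side is at most $2E_\epsilon/\epsilon$. For $\epsilon\ge1$ we use $E_\epsilon\ge E_1$. Thus $E_\epsilon\ge c\min\{1,\epsilon\}$, which is (\ref{law}).

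For $\epsilon\ge1$ the smooth state attains this order. For $\epsilon<1$, the rescaled period is at least $1$, so it is an integer multiple of some $\ell\in[\frac12,1]$. The function
\[
\min\big\{1,\ 2\,(z-{\rm dist}(x_1,\ell\mathbb Z))_+\big\}
\]
has the right boundary values and has $e=0$ almost everywhere. At each height it has at most six kinks per length $\ell$. After mollification in $x_1$ on the scale $\epsilon$, the quantity $|e|+\epsilon|\Delta u|$ is at most $C$, and it vanishes farther than $\epsilon$ from the kinks. Hence $E_\epsilon\le C\epsilon$.

(b) Return to the original units. Let $v(\cdot,0)=0$ and let $v(\cdot,h)=H$ be any constant. Write
\[
\bar D=\frac{D[v]}{R^2},\qquad y=\frac{hE[v]}{\lambda R^2},\qquad
p(x)=\frac12\int_0^h|\nabla v|^2dz,\qquad \zeta(x)=\int_0^h|e(v)|\,dz .
\]
We must show $\bar D\le Cy$. We have $2\langle p\rangle=\bar D$, $\langle\zeta^2\rangle\le\lambda y$, $p\le H+\zeta$ and $|v|\le p+\zeta$.

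If $H>\lambda$, part (a) gives $y\ge cH$, and so $\bar D\le2H+2\sqrt{\lambda y}\le Cy$. If $H\le\lambda$, then $p^2\le(\lambda+\zeta)p$, whence $p^2\le2\lambda p+\zeta^2$. Integration by parts and Cauchy--Schwarz now give
\[
\bar D^2\le\int_0^h\langle v^2\rangle dz\int_0^h\langle(\Delta v)^2\rangle dz
\le2h\lambda(\bar D+2y)\,\frac y{\lambda h}=2\bar Dy+4y^2 .
\]
Therefore $\bar D\le4y$.

For the upper bound, small multiples of $\sin(\pi z/h)\cos(qx_1)$ have $E/D\to\pi^2/(qh)^2+\lambda^2q^2$. When $R\ge\sqrt{\lambda h}$ there is an allowed wavenumber $q$ comparable to $(\lambda h)^{-1/2}$.
\end{proof}

\section{The smectic cortex in three dimensions: Free outer surface}

We now release the outer face, as in~\cite{mms}. The surface $\Sigma$ may be the torus of side $R$ or the sphere of radius $R$. On the sphere we take (\ref{energy}), with the spherical gradient and Laplacian, as the thin-shell counterpart of the polar model of~\cite{mms}. On either surface, expansion in eigenfunctions shows that the quadratic part of $E$ is at least $(\pi\lambda/h)D$. So the smooth state is linearly stable for all $\sigma<\pi\sqrt{KB}/h$, whatever the size.

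Because (\ref{energy}) is derived for gentle slopes, we keep track of them. For $0<\theta\le\infty$, let $\sigma_{\rm free}(\theta)$ be the infimum (\ref{critical}) restricted to $|\nabla v|\le\theta$. Put
\[
\Psi(R)=\frac K{R^2}\log\Big(2+\frac{R^2}{\lambda h}\Big),\qquad R_\theta=(\theta\lambda h^2)^{1/3}.
\]

\begin{theorem}\label{free}
For the energy (\ref{energy}) on the torus or the sphere, and for all $R,h,\lambda>0$ and $0<\theta\le\infty$,
\be\label{freelaw}
c\,\Psi(R)\le\sigma_{\rm free}(\theta)\le C\,\Psi\big(\min\{R,R_\theta\}\big).
\ee
In particular, the critical tension is of order $\Psi(R)$ if slopes are unrestricted or if $R\le R_\theta$.
\end{theorem}

The upper bound comes from one toric focal conic domain whose focal circle lies just outside the free surface. Walls are needed to detach it from the clamped base, but only where the slope is still small. Above them, focusing amplifies the slope at the price of a single line defect.

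\begin{proof}[Proof of the upper bound]
Let $a=\frac18\min\{R,R_\theta\}$ and $A=a^2/(\lambda h)$. If $A<4$, take small multiples of $z$ times a smooth bump of radius $a$. In the limit of small amplitude, $E/D\le C(a^2/h^2+\lambda^2/a^2)\le C\lambda^2/a^2$, as required.

Let $A\ge4$, and define the functions of height
\[
t=h+h/A-z,\qquad s=a/t,\qquad \ell=\lambda/s .
\]
They satisfy $h/A\le t\le5h/4$, $a/A^2\le\ell\le a/3$ and $|\ell_z|=\lambda/a\le s$. For $r\in\RR$ set
\[
u_1=\frac{(a-|r|)_+^2}{2t},\qquad u_2=\frac{8a}h\Big(\frac{4az}h-|r|\Big)_+ .
\]
Both solve $u_z=\frac12u_r^2$ almost everywhere. Let $u_0=\min\{u_1,u_2\}$ for $z\le h/2$ and $u_0=u_1$ for $z\ge h/2$. The definitions agree at $z=h/2$, where $u_1\le a^2/h$ and $u_2\ge8a^2/h$ on $|r|\le a$. So $u_0$ is a Lipschitz solution that vanishes at $z=0$, and
\[
|\p_ru_0|\le10s,\qquad |\p_ru_0|\le2aA/h\le\theta .
\]
As a function of $r\ge0$ it has a kink at $r=0$. It has at most three other kinks, and these occur only for $z<h/2$. Elsewhere $|\p_r^2u_0|\le1/t$.

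Let $\varphi$ be an even mollifier supported in $[-1,1]$, and put $U(r,z)=\int u_0(r-\ell y,z)\varphi(y)\,dy$. Taking $r$ to be the distance to a point of $\Sigma$ gives an admissible displacement, supported in $r\le4a/3$ and with slope at most $\theta$. Let $o\le20s$ be the oscillation of $\p_ru_0$ on $[r-\ell,r+\ell]$. Differentiating under the integral, and using that $\varphi$ and $U$ are even, we get
\[
|e(U)|\le\tfrac12o^2+|\ell_z|\,o\le Cso,\qquad \lambda|U_{rr}|\le Cso,\qquad |U_r|\le Cs\min\{1,r/\ell\}.
\]
Farther than $\ell$ from the kinks, $o\le2\ell/t=2\lambda/a$. On both surfaces $|\Delta U|\le|U_{rr}|+|U_r|/r$, and the radial area element is comparable to $r\,dr$. Hence
\[
\int_\Sigma\big[e(U)^2+\lambda^2(\Delta U)^2\big]\le C\lambda^2s^2\log A+C\lambda as^3\,{\bf 1}_{\{z<h/2\}} .
\]
Now $\int_0^hs^2dz\le a^2A/h$, and the last term integrates to at most $C\lambda a^4/h^2=C\lambda^2a^2A/h$. So $E[U]\le C\lambda^2a^2(A/h)\log A$.

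For $z\ge h/2$ and $a/3\le r\le a/2$ we have $|U_r|\ge s/6$, which gives $D[U]\ge ca^4A/h$. Therefore $BE[U]/D[U]\le CKa^{-2}\log A$.
\end{proof}

For the lower bound we follow the highest point of a smoothed layer. It can rise only through dilation or through slope variation below the smoothing length. The next lemma shows that this variation, summed over all scales, is bounded by the bending energy. The resulting logarithm is of the kind found in the Brezis--Gallouet inequality~\cite{bg}.

\begin{lemma}\label{scales}
Let $R=1$ and $P_t=\exp(t\Delta)$. For smooth $g$ on $\Sigma$ put $\nu_t(g)=P_t|\nabla g|^2-|\nabla P_tg|^2$. Then
\[
\int_0^1\|\nu_t(g)\|_\infty\frac{dt}t\le C\|\Delta g\|_2^2 .
\]
\end{lemma}

\begin{proof}
Differentiating $P_{t-s}|\nabla P_sg|^2$ in $s$ and using Bochner's formula gives
\[
\nu_t(g)=2\int_0^tP_{t-s}\Gamma_s\,ds,\qquad
\Gamma_s=|\nabla^2P_sg|^2+{\rm Ric}(\nabla P_sg,\nabla P_sg).
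\]
The Sobolev embedding $H^{5/2}\subset W^{2,4}$ gives $\|\Gamma_s\|_2\le C\|(-\Delta)^{5/4}P_sg\|_2^2$. Also $\|P_t\|_{L^2\to L^\infty}\le Ct^{-1/2}$ for $t\le1$, and $\int_s^\infty(t-s)^{-1/2}dt/t=\pi s^{-1/2}$. So the integral in the lemma is at most
\[
C\int_0^\infty s^{-1/2}\|(-\Delta)^{5/4}P_sg\|_2^2\,ds .
\]
Expand $g$ in eigenfunctions of $-\Delta$ and use $\int_0^\infty s^{-1/2}\mu^{5/2}\exp(-2s\mu)\,ds=\sqrt{\pi/2}\,\mu^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{free}]
It suffices to take $\theta=\infty$. Measure $x$ in units of $R$, the displacement in units of $\lambda$, and $z$ in units of $R^2/\lambda$. Then $R=\lambda=1$, the thickness becomes $\tau=\lambda h/R^2$, and we must prove $D\le CE/\log(2+1/\tau)$. For $\tau\ge\frac12$ this follows from $\|\nabla v\|_2\le C\|\Delta v\|_2$. Let $\tau<\frac12$.

Suppose first that $E\le\tau^{-1/2}$. From $v_z=\frac12|\nabla v|^2+e$ and $\|\nabla v\|_4\le C\|\Delta v\|_2$ we get $\|v(\cdot,z)\|_2\le CE+\sqrt{\tau E}$ at every height. Hence
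\[
D\le\int_0^\tau\|v\|_2\|\Delta v\|_2\,dz\le\big(CE+\sqrt{\tau E}\big)\sqrt{\tau E}\le C\tau^{1/4}E ,
\]
which is stronger than needed.

Now suppose that $E>\tau^{-1/2}$. For $\tau\le t\le1$,
\[
\p_zP_tv=\tfrac12|\nabla P_tv|^2+\tfrac12\nu_t(v)+P_te .
\]
The function $z\mapsto\max_\Sigma P_tv$ is Lipschitz and starts at zero. Where it is differentiable, its derivative is the value of $\p_zP_tv$ at a maximum point, and there $\nabla P_tv=0$. Therefore
\[
\max_\Sigma P_tv(\cdot,\tau)\le\frac12\int_0^\tau\|\nu_t(v)\|_\infty dz+C\sqrt{\tau E/t}.
\]
Since $P_t$ preserves means and $\frac12D=\int_\Sigma v(\cdot,\tau)-\int_0^\tau\int_\Sigma e$, we obtain
\[
D\le C\int_0^\tau\|\nu_t(v)\|_\infty dz+C\sqrt E .
\]
Average this over $\tau\le t\le1$ with weight $dt/t$. By Lemma~\ref{scales} and $\sqrt E\le\tau^{1/4}E$,
\[
D\le\frac{CE}{\log(1/\tau)}+C\tau^{1/4}E\le\frac{CE}{\log(2+1/\tau)} .\qedhere
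\]
\end{proof}

\section{Discussion}

For ridges, (\ref{ridges}) gives a lower bound of order $\sqrt{KB}/h$ under either outer boundary condition. In three dimensions the two conditions behave differently. Between flat plates, Theorem~\ref{flat} shows that the buckling threshold has the correct order in wide samples. It also shows that, within the energy (\ref{energy}), no arrangement of focal conics improves on the scaling of ridges. Theorem~\ref{free} shows that flatness of the outer face cannot be dropped from the bound on the critical tension.

Theorem~\ref{free} also bears on the question of size raised in~\cite{mms}. Fix the thickness, the moduli and the tension $\sigma$, and leave slopes unrestricted. Inverting (\ref{freelaw}), the smooth cortex is a ground state for $R\le cR_c$ and is not one for $R\ge CR_c$, where
\[
R_c^2=\frac K\sigma\log\Big(2+\frac{\sqrt{KB}}{\sigma h}\Big).
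\]
In this model, then, lateral size alone can make a fold favourable, however weak the tension. The fold we construct is isolated and of finite amplitude. Below the buckling threshold it would have to be nucleated, and we have not studied that process.

For $R\gg R_1$ the fold that realizes the order $\Psi(R)$ is steep, and so it lies outside the range for which (\ref{energy}) was derived. With slopes at most $\theta$ and $R\ge R_\theta$, the upper bound in (\ref{freelaw}) reads
\[
\sigma_{\rm free}(\theta)\le C\,\frac{\sqrt{KB}}h\,\frac{\log(2+M)}M,\qquad M=\Big(\frac{\theta^2h}\lambda\Big)^{1/3}.
\]
For any fixed $\theta$, however small, this is of order $B(\lambda/h)^{4/3}\log(h/\lambda)$ as $\lambda/h\to0$. So gentle folds also become favourable long before buckling. We have not proved a matching lower bound in this range, and whether the exponent $4/3$ is optimal remains open.

Finally, our constants are not computed, and we make no claim for the geometrically exact smectic energy. The values $h\simeq4$~mm and $\lambda\simeq0.1$--$1$~mm used in~\cite{mms} give $R_1\simeq1$--$2.5$~mm and $M<4$ for $\theta\le1$. Real brains therefore lie in the range where the slope-limited bounds do not match, and their scales are not widely separated. A quantitative comparison would need three-dimensional computations that allow isolated folds as well as periodic ridges.

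\end{document}
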